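# A Strongly Convergent Method with Noisy Evaluations for Variational Inequalities, Equilibrium Problems, and an Infinite Family of Lipschitz Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a generalized mixed equilibrium problem, a variational inequality, and infinitely many fixed point problems in a Hilbert space. The associated operators are monotone and Lipschitz continuous, but are available only through unbiased samples of bounded variance. Assuming that a common solution exists and that Lipschitz and variance bounds are known, we construct a sequence that converges strongly, almost surely, to the solution nearest the starting point. This extends a theorem of Wang, Xu, and Fang (2012) to noise that does not decay. Let $R>0$ be the distance to that solution, and suppose that the normalized operators have variance at most $\sigma^2$. For large $N$, the $i$th residual after $N$ samples is at most $R(i/N)^{1/2}+(\sigma R)^{1/2}(i/N)^{1/4}$, up to logarithmic factors, with high probability and for all $i$ at once. In infinite dimensions this bound on the largest of the first $m$ residuals is optimal up to logarithms, whenever $m\ge2$, $\sigma>0$, and $N\ge m\max\{R^2/\sigma^2,\sigma^2/R^2\}$.

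## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. We write $F(T)$ for the fixed point set of $T$. Logarithms have base 2.

We use the following notions.

(i) $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$.

(ii) $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone.

Inverse-strongly monotone mappings are monotone and Lipschitz continuous. Strictly pseudocontractive mappings, including nonexpansive ones, are pseudocontractive and Lipschitz continuous.

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$, and $B:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is GMEP. When $\Theta=0$, $\varphi=0$, and $B=A$, it is a variational inequality, with solution set $\mathrm{VI}(C,A)$.

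In 2012, Wang, Xu, and Fang [2] studied
$$F=\mathrm{GMEP}\cap\mathrm{VI}(C,A)\cap\bigcap_{i=1}^\infty F(T_i),\tag{1.2}$$
with $A$ monotone and Lipschitz continuous, $B$ inverse-strongly monotone, and each $T_i$ strictly pseudocontractive. Their method combines shrinking projections [3] with the extragradient-like step of [4]. It has the form
$$C_{n+1}=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+\eta_n\},\qquad x_{n+1}=P_{C_{n+1}}x_0,\tag{1.3}$$
where $\eta_n\to0$ and $z_n$ is computed from exact values of $A,B,T_1,\dots,T_n$. They proved that $x_n\to P_Fx_0$, without a rate.

With exact values, hybrid methods are also known for Lipschitz pseudocontractions [5] and in parallel form [6]. For finite families, Sipoş [7] obtained rates of asymptotic regularity, and Liu and Lourenço [8] obtained convergence rates under regularity assumptions.

Noise is a serious obstacle for (1.3), since a wrong half-space may exclude $P_Fx_0$ and is never removed. Combettes and Pesquet [9] proved almost sure weak convergence of fixed point iterations with summable random errors. Boţ et al. [10] used growing batches for a single variational inequality.

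For one nonexpansive mapping, Shehu [11] recently observed, using the work of Chen and Luo [12], that residual $\varepsilon$ costs $\sigma^2/\varepsilon^2+R/\varepsilon$ samples, up to logarithms. This result can be applied to the mean $\overline T$ of $m$ nonexpansive mappings with a common fixed point $q$, because
$$\sum_{i\le m}\|x-T_ix\|^2\le2m\|x-\overline Tx\|\,\|x-q\|.$$
The resulting bound has leading term $m^2\sigma^2R^2/\varepsilon^4$. We show that, for $m\ge2$ and small $\varepsilon$, the correct order in infinite dimensions is $m\sigma^2R^2/\varepsilon^4$, up to logarithms. Moreover, one strongly convergent sequence attains it for every $m$ simultaneously. We know of no earlier matching bounds for this problem with noisy evaluations.

We treat the constituents of (1.2) as members of one sequence of problems,
$$F_i=\{x\in C:\Phi_i(x,y)+\langle G_ix,y-x\rangle\ge0,\ \forall y\in C\},\quad i\ge1,\tag{1.4}$$
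scaled so that each $G_i$ is $\frac12$-Lipschitz (see Section 4). Let $J_i$ be the resolvent of $\Phi_i$ from Lemma 2.1. The $i$th residual is
$$r_i(x)=\|x-J_i(x-G_ix)\|,\quad x\in C.$$
The maps $J_i$ and $P_C$ are available exactly. A *sample* of $G_ix$ is a strongly measurable random vector $\xi$ with
$$\mathbb E[\xi\mid\text{past}]=G_ix,\qquad \mathbb E[\|\xi-G_ix\|^2\mid\text{past}]\le\sigma_i^2,\tag{1.5}$$
where $0\le\sigma_1\le\sigma_2\le\cdots$ are known. The *median* of a finite list of vectors is the first entry that minimizes the radius of a closed ball centered at that entry and containing more than half of the list.

**The scheme.** Fix $x_0\in H$. To compute $x_k$, put $n=2^k$. For a radius $\rho>0$ and $i\le n$, set
$$\varepsilon_i^2=(\rho^2+\sigma_i^2)\frac in+\rho\sigma_i\sqrt{\frac in},\qquad b_i=1+\left\lfloor\frac{48^2\sigma_i^2}{\varepsilon_i^2}\right\rfloor.\tag{1.6}$$
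A *run* starts from $u=x_0$, $w=0$, and consists of *scans*. A scan performs the following *test* for $i=1,\dots,n$, stopping at the first $i$ with $\|u-p_i\|>\varepsilon_i$:
$$\begin{gathered}a_i=\text{median of }48k\text{ means, each of }b_i\text{ new samples of }G_iP_Cu,\\ p_i=J_i(u-a_i).\end{gathered}\tag{1.7}$$
If there is no such $i$, the run *succeeds*. Otherwise, let $a_i'$ be the mean of $b_i$ new samples of $G_ip_i$, and update
$$u\leftarrow P_{\{z:\|z-x_0\|\le\rho\}}(p_i+a_i-a_i'),\qquad w\leftarrow w+\varepsilon_i^2.\tag{1.8}$$
If now $w>4\rho^2$, the run *fails*. If not, a new scan begins at $i=1$.

Perform runs with $\rho=2^{l/k-k}$, $l=0,1,\dots,2k^2+k$, until one succeeds, and then set $x_k=P_Cu$. If all fail, set $x_k=P_Cx_0$.

Update (1.8) is Tseng's step [13], with batches as in [10]. Testing a constraint by sampling before acting on it appears in Lan and Zhou [14]. The median estimator is due to Nemirovski and Yudin [15].

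## 2. Preliminaries

We impose the following conditions on a bifunction $\Phi:C\times C\to\mathbb R$, for all $x,y,z\in C$:

(H1) $\Phi(x,x)=0$;

(H2) $\Phi(x,y)+\Phi(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}\Phi(x+t(z-x),y)\le\Phi(x,y)$;

(H4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [16]). *Under (H1)–(H4), for each $v\in H$ there is a unique $Jv\in C$ such that*
$$\Phi(Jv,y)+\langle y-Jv,Jv-v\rangle\ge0,\quad\forall y\in C.$$
*Moreover, $\|Jv-Jv'\|^2\le\langle Jv-Jv',v-v'\rangle$ for all $v,v'\in H$.*

**Lemma 2.2.** *Let $\Phi_i$ satisfy (H1)–(H4), and let $G_i:C\to H$ be monotone and $\frac12$-Lipschitz. To $v\in H$ associate $p=J_iv$ and $g=v-p+G_ip$. Then:*

(1) *$\langle g,p-q\rangle\ge0$ for every $q\in F_i$;*

(2) *$F_i=\{x\in C:r_i(x)=0\}$, and $r_i(x)\le\frac52\|x-q\|$ for $x\in C$, $q\in F_i$;*

(3) *$F_i$ is closed and convex;*

(4) *if $y_k\in C$, $y_k\rightharpoonup z$, and $r_i(y_k)\to0$, then $z\in F_i$.*

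*Proof.* By Lemma 2.1 and the monotonicity of $G_i$, any two associated pairs satisfy
$$\langle g-g',p-p'\rangle\ge0.\tag{2.1}$$
By definition, $q\in F_i$ if and only if $q=J_i(q-G_iq)$. In that case $v=q-G_iq$ yields the pair $(q,0)$, which proves (1). Since $J_i$ is nonexpansive, (2) follows as well.

For $x\in C$, let $(p(x),g(x))$ correspond to $v=x-G_ix$. Then $\|g(x)-(x-p(x))\|\le\frac12r_i(x)$, so
$$\|g(x)\|\le\tfrac32r_i(x),\qquad\langle g(x),x-p(x)\rangle\ge\tfrac12r_i(x)^2.\tag{2.2}$$
Hence $F_i=\{q\in C:\langle g(x),p(x)-q\rangle\ge0,\ \forall x\in C\}$. One inclusion is (1), and for the other we take $x=q$. This proves (3).

In (4), we have $z\in C$, $g(y_k)\to0$, and $p(y_k)\rightharpoonup z$. Passing to the limit in (2.1) gives $\langle g(z),z-p(z)\rangle\le0$. Thus $r_i(z)=0$ by (2.2). □

Call the test (1.7) *accurate* if $\|a_i-G_iP_Cu\|\le\varepsilon_i/8$.

**Lemma 2.3** (cf. [15]). *Given the past, a test is accurate with probability at least $1-e^{-6k}$.*

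*Proof.* Call a mean good if it lies within $t=\varepsilon_i/24$ of $G_iP_Cu$. Each mean has conditional mean square error at most $\varepsilon_i^2/48^2$, so it is good with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the $48k$ means are good, except with probability $e^{-6k}$.

In that event, the ball of radius $2t$ about any good mean contains a majority of the list. The same is therefore true of the median. Its ball contains a good mean, so its error is at most $3t$. □

**Lemma 2.4** (see [17]). *A nonexpansive mapping from a subset of $\mathbb R^2$ into $\mathbb R^3$ has a nonexpansive extension to $\mathbb R^2$.*

## 3. Strong Convergence Theorems

**Theorem 3.1.** *For each $i\ge1$, let $\Phi_i$ satisfy (H1)–(H4), and let $G_i:C\to H$ be monotone and $\frac12$-Lipschitz, with samples satisfying (1.5). Assume that $F=\bigcap_iF_i\ne\emptyset$. Put $R=\|x_0-P_Fx_0\|$ and $R_k=\max\{R,2^{-k}\}$. Then the sequence defined by (1.6)–(1.8) has the following properties.*

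(i) *Almost surely, $x_k$ converges strongly to $P_Fx_0$.*

(ii) *Computing $x_1,\dots,x_k$ takes at most $ck^42^k$ samples, where $c$ is an absolute constant.*

(iii) *If $2^k\ge R$, then with probability at least $1-2^{1-k}$,*
$$r_i(x_k)\le8R_k\left(\frac i{2^k}\right)^{1/2}+8\sqrt{\sigma_iR_k}\left(\frac i{2^k}\right)^{1/4}\quad\text{for all }i\ge1.\tag{3.1}$$

*Proof.* By Lemma 2.2, $q=P_Fx_0$ is well defined. The argument has five steps.

*Step 1 (the number of samples).* Fix $k$ and a run. Every update increases $w$ by at least $\rho^2/n$, so the run is finite. A scan that ends at $i$ uses $i$ tests and at most $49k\sum_{j\le i}b_j$ samples. From (1.6),
$$i\le\frac{n\varepsilon_i^2}{\rho^2},\qquad\sum_{j\le i}\frac{\sigma_j^2}{\varepsilon_j^2}\le\frac{\sigma_i\sqrt n}{\rho}\sum_{j\le i}\frac1{\sqrt j}\le\frac{2n\varepsilon_i^2}{\rho^2}.$$
Over all scans except the last, the numbers $\varepsilon_i^2$ sum to at most $4\rho^2$. These scans therefore use at most $4n$ tests and $O(kn)$ samples. Since $\sigma_j^2/\varepsilon_j^2\le n/j$, the last scan uses at most $n$ tests and $O(k^2n)$ samples.

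There are at most $4k^2$ runs, and summing over the iterations gives (ii).

Iteration $k$ has at most $20k^22^k$ tests. By Lemma 2.3, they are all accurate except with probability
$$20k^22^ke^{-6k}\le2^{-k}.\tag{3.2}$$

*Step 2 (the effect of an update).* Suppose that an accurate test gives $\|u-p_i\|>\varepsilon_i$. Put $d=u-p_i$ and $g=d+G_ip_i-a_i$. Since $p_i\in C$,
$$\|g-d\|\le\tfrac12\|p_i-P_Cu\|+\tfrac18\varepsilon_i\le\tfrac58\|d\|.$$
Lemma 2.2(1), with $v=u-a_i$, gives $\langle g,u-q\rangle\ge\langle g,d\rangle$. Consequently,
$$\|u-g-q\|^2\le\|u-q\|^2-\|d\|^2+\|g-d\|^2\le\|u-q\|^2-\tfrac{39}{64}\varepsilon_i^2.$$
The point projected in (1.8) is $u-g-(a_i'-G_ip_i)$. Given the history through the test, the last term has mean zero and mean square at most $\varepsilon_i^2/48^2$. If $\rho\ge R$, the ball in (1.8) contains $q$. The new point $u^+$ then satisfies
$$\mathbb E[\|u^+-q\|^2\mid\text{history through the test}]\le\|u-q\|^2-\tfrac12\varepsilon_i^2.\tag{3.3}$$

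*Step 3 (the radius of the successful run).* Consider a run with $\rho\ge R$, conditionally on everything before it. Let $u_t$ be the point at the start of scan $t=0,1,\dots$. Let $I_t$ be the indicator that scan $t$ takes place, that it leads to an update at some index $i_t$, and that all tests of the run so far are accurate. Put $I_{-1}=1$. Since $I_t\le I_{t-1}$, (3.3) gives
$$\mathbb E[I_t\|u_{t+1}-q\|^2]\le\mathbb E[I_{t-1}\|u_t-q\|^2]-\tfrac12\mathbb E[I_t\varepsilon_{i_t}^2].$$
Thus $\mathbb E\sum_tI_t\varepsilon_{i_t}^2\le2R^2\le2\rho^2$. By Markov's inequality, the probability that the run fails with all its tests accurate is at most $1/2$.

Let $2^k\ge R$. The first radius that is at least $R$ has index at most $2k^2$ and is at most $2^{1/k}R_k$. Apply the preceding estimate to $h$ consecutive runs, where $1\le h\le k$. Together with (3.2), it shows that, with probability at least $1-2^{-k}-2^{-h}$, all tests are accurate and a run succeeds with
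$$\rho\le2^{h/k}R_k.\tag{3.4}$$

In that event, the final scan has $\|u-p_i\|\le\varepsilon_i$ for every $i\le n$. As $x_k=P_Cu$ and $p_i\in C$, both $\|u-x_k\|$ and $\|x_k-p_i\|$ are at most $\varepsilon_i$. Nonexpansiveness of $J_i$ now yields
$$\|x_k-x_0\|\le\rho+\varepsilon_1,\qquad r_i(x_k)\le\|x_k-p_i\|+\|u-x_k\|+\tfrac18\varepsilon_i\le3\varepsilon_i.\tag{3.5}$$

*Step 4 (the residual bound).* Take $h=k$, so that $\rho\le2R_k$. Suppose that $i\le n$ and $\sigma_i\sqrt{i/n}\le R_k$. Then
$$\varepsilon_i\le2R_k(i/n)^{1/2}+(1+\sqrt2)\sqrt{\sigma_iR_k}\,(i/n)^{1/4},$$
and (3.5) implies (3.1). For every other $i$, the right side of (3.1) is at least $8R_k$, whereas Lemma 2.2(2) gives
$$r_i(x_k)\le\tfrac52\|u-q\|\le\tfrac{15}2R_k.$$
This proves (iii).

*Step 5 ($x_k\to P_Fx_0$).* Take $h=\lceil\sqrt k\rceil$. The exceptional probabilities in Step 3 are summable. By the Borel–Cantelli lemma, almost surely (3.4) and (3.5) hold for all large $k$. Hence
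$$\limsup_{k\to\infty}\|x_k-x_0\|\le R,\qquad r_i(x_k)\to0\quad\text{for each }i.$$
By Lemma 2.2(4), every weak cluster point belongs to $F$. It lies within $R$ of $x_0$, so it equals $q$. Therefore $x_k\rightharpoonup q$ and $\|x_k-x_0\|\to\|q-x_0\|$, which implies $x_k\to q$. □

**Remark 3.2.** Let $R>0$ and $\sigma_i=\sigma$. By (ii), the last iterate completed within $N$ samples has $2^k\ge c'N/\log^4N$, with $c'>0$ absolute. For $N$ large in terms of $R$, (3.1) therefore becomes
$$r_i(x_k)=O\big(R(i/N)^{1/2}\log^2N+\sqrt{\sigma R}\,(i/N)^{1/4}\log N\big).$$
Apart from logarithms, the second term dominates when $N\ge iR^2/\sigma^2$. The next theorem shows that this term is sharp in all four parameters. We make no optimality claim for the first term.

In the next theorem, a *method* may use internal randomness and arbitrary measurable computations. It learns about the mappings only by requesting samples of $T_jx$, at adaptively chosen pairs $(j,x)$, with fresh noise for each request.

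**Theorem 3.3.** *Let $H$ be infinite-dimensional, $m\ge2$, $R,\sigma>0$, and*
$$N\ge m\max\{R^2/\sigma^2,\sigma^2/R^2\}.$$
*For every method using at most $N$ samples, there are nonexpansive mappings $T_1,\dots,T_m:H\to H$ with a common fixed point within distance $R$ of $x_0$, and unbiased samples of variance at most $\sigma^2$, such that the output $y$ satisfies*
$$\max_{j\le m}\|y-T_jy\|\ge\frac{\sqrt{\sigma R}}{10^4\log^{7/4}(2N/m)}\left(\frac mN\right)^{1/4}\tag{3.6}$$
*with probability at least $3/4$.*

We distribute a chain of hidden directions among the mappings, as Carmon et al. [18] do for convex functions, and conceal it by Bernoulli noise, as in Arjevani et al. [19]. Such a chain alone is insufficient, because a point whose coordinates decrease gradually nearly satisfies every link. We exclude these points by a binary tree of nonlinear switches, using the fact that the residual of a nonexpansive mapping need not be convex.

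*Proof.* Assume that $x_0=0$ and that exactly $N$ samples are requested. Put $X=(R/\sigma)\sqrt{N/m}$, so that $1\le X\le N/m$. Let $\ell\ge1$ be the largest integer with $2^\ell\ell^{3/2}\le2X$, and set
$$L=2^\ell,\qquad\eta=\frac1{100\ell},\qquad\pi=\frac{mL}{32N}.$$
Then
$$X/3\le L\ell^{3/2}\le2X,\qquad\ell\le\log(2N/m),\qquad\pi<1.\tag{3.7}$$
We construct a normalized example and rescale it in Step 6.

*Step 1 (three planar maps).* Call a pair $(\alpha,\beta)$ with values in $\mathbb R^2\times\mathbb R$ *admissible* if
$$|\alpha(z)-\alpha(\bar z)|^2+|\beta(z)-\beta(\bar z)|^2\le2\langle\alpha(z)-\alpha(\bar z),z-\bar z\rangle\tag{3.8}$$
on its domain in $\mathbb R^2$. This says that $z\mapsto(z-\alpha(z),\beta(z))$ is nonexpansive. By Lemma 2.4, admissible pairs extend admissibly to $\mathbb R^2$.

Write $z=(s,s')$. Define the *link* and the *cap* by
$$\begin{aligned}&\text{link:}&&\alpha=\tfrac c2(1,-1),\quad\beta=\tfrac c2,&&c=\min\{(s-s'-\tfrac18)_+,1\},\\ &\text{cap:}&&\alpha=(0,c),\quad\beta=c,&&c=(s'-1)_+.\end{aligned}$$
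Both are admissible, because a nondecreasing 1-Lipschitz function $c$ of a real variable $v$ satisfies $(\Delta c)^2\le\Delta c\,\Delta v$. Here and below, $\Delta$ denotes the difference of values at two points.

For the *switch*, put $v=s-6s'$, $w=(v-7\eta)_+$, and $c=\min\{w,1\}$. Prescribe
$$(\alpha,\beta)=\begin{cases}\big(\frac c{40}(1,-6),\,0\big)&\text{on }Z_1=\{|s'|\le\eta\},\\ (0,0)&\text{on }Z_2=\{(1,1)\},\\ \big(\eta(1,-1),\,\eta\big)&\text{on }Z_3=\{s\le2,\ s'\ge\frac12,\ s-s'\ge25\eta\}.\end{cases}$$
Within $Z_1$, (3.8) follows from $37/1600\le1/20$. Within $Z_2$ or $Z_3$ it is trivial. Between $Z_2$ and $Z_3$, its left side is $3\eta^2$ and its right side is at least $50\eta^2$.

Now let $z\in Z_1$ and $\bar z\in Z_2\cup Z_3$. Since $v(\bar z)\le-1$,
$$\langle\alpha(z),z-\bar z\rangle\ge\frac{c(w+1)}{40}\ge\frac w{40},\qquad|\alpha(z)|^2\le\frac{37w}{1600},$$
where $c,w$ are evaluated at $z$. This settles the case $\bar z\in Z_2$.

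If $\bar z\in Z_3$, the left side of (3.8) is at most $37w/1600+3\eta^2$, because $\langle\alpha(z),\alpha(\bar z)\rangle\ge0$. As $s-s'\le w+12\eta$, the right side is at least
$$\frac w{20}+2\eta(13\eta-w)\ge\frac{3w}{100}+26\eta^2.$$
Thus the switch is admissible, and we extend it to $\mathbb R^2$. All three pairs vanish at $(1,1)$ and on $[-\eta,\eta]^2$.

*Step 2 (the mappings).* For $1\le t\le L$, let $\nu_t$ be the largest power of 2 dividing $t$, and put $d_t=\sqrt{\ell\nu_t}$. Then
$$\sum_td_t^2=\ell L(1+\ell/2)\le R_0^2,\qquad R_0:=\ell\sqrt{2L}.$$

Fix $LK$ orthonormal vectors, divided into $L$ groups of size $K$, where $K$ will be large. Let $P$ project onto the ball of radius $R_0$ about 0 in their span. Choose $e_t$ uniformly from group $t$, independently for each $t$. Define
$$f_t=e_t/d_t,\quad s_t(x)=\langle Px,f_t\rangle\quad(t\ge1),\qquad f_0=0,\quad s_0(x)=1.$$

A *block* $b$ is one of the three planar pairs together with indices $(a,t)$. Take a link and a cap with indices $(t-1,t)$ for each $1\le t\le L$. Take a switch with indices $(t-\nu_t,t)$ for each $1\le t<L$.

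Give the blocks orthonormal vectors $o_b$, orthogonal to the preceding $LK$ vectors, and independent uniformly distributed owners $j_b\in\{1,\dots,m\}$. Evaluate the pair of $b$ at $z_b=(s_a(x),s_t(x))$, and set
$$V_b(x)=-\frac{\alpha_b^1f_a+\alpha_b^2f_t}{4\ell}+\frac{\beta_b}{2\sqrt\ell}\,o_b,\qquad T_jx=Px+\sum_{b:\,j_b=j}V_b(x).\tag{3.9}$$

The $f_t$ are orthogonal and have norm at most 1. For $t\ge1$, the vector $f_t$ can have a nonzero coefficient in at most two links, one cap, and $\ell$ switches, hence in at most $4\ell$ blocks. Expanding the square and using the Cauchy–Schwarz inequality and (3.8), we obtain
$$\|\Delta T_j\|^2\le\|\Delta P\|^2+\frac1{4\ell}\sum_{b:\,j_b=j}\big(|\Delta\alpha_b|^2+|\Delta\beta_b|^2-2\langle\Delta\alpha_b,\Delta z_b\rangle\big)\le\|\Delta P\|^2.$$
Each $T_j$ is therefore nonexpansive. The point $\sum_td_te_t$ has norm at most $R_0$ and has $s_t=1$ for all $t$, so it is a common fixed point.

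*Step 3 (points with large residual).* We claim that
$$s_L(y)<\tfrac12\quad\Longrightarrow\quad\max_j\|y-T_jy\|\ge\frac1{400\ell^{3/2}}.\tag{3.10}$$
We first show that some block has $\beta_b\ge\eta$ at $y$. Suppose not. The caps then give $s_t\le2$ for every $t$.

For $h=\ell,\dots,0$, we find a multiple $a$ of $2^h$ such that
$$s_a\ge1-25\eta(\ell-h),\qquad s_{a+2^h}<\tfrac12.$$
For $h=\ell$, take $a=0$. Given $a$ for some $h\ge1$, put $t=a+2^{h-1}$. If $s_t<1/2$, keep $a$. Otherwise, the argument of the switch $(a,t)$ must lie outside $Z_3$, so $s_t>s_a-25\eta$, and we replace $a$ by $t$.

At $h=0$ we have $s_a\ge3/4$ and $s_{a+1}<1/2$. The corresponding link has $\beta\ge1/16>\eta$, a contradiction.

Now take $b$ with $\beta_b\ge\eta$, and any $j\ne j_b$. Then
$$\langle T_{j_b}y-T_jy,o_b\rangle\ge\frac{\eta}{2\sqrt\ell}.$$
The triangle inequality gives (3.10).

*Step 4 (the samples).* Put $\operatorname{top}(x)=\max\{t\ge0:|s_t(x)|>\eta\}$. Let $\pi_b=\pi$ for a link, and $\pi_b=\pi/d_t^2$ for a switch $(a,t)$. At each request, draw independent Bernoulli variables $\omega_b$ with means $\pi_b$. Answer by (3.9), multiplying $V_b(x)$ by $\omega_b/\pi_b$ for each link or switch with $t>\operatorname{top}(x)$. This sample is unbiased.

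A modified term can be nonzero only if $a\le\operatorname{top}(x)<t$. There is at most one such link, and it has $\|V_b\|^2\le1/(4\ell)$. There are at most $\ell$ such switches, one for each value of $\nu_t$. Their arguments lie in $Z_1$, and $\|f_a\|\le\|f_t\|$, so they have $\|V_b\|^2\le1/(16\ell^2d_t^2)$. The variance is thus at most
$$\frac1{4\ell\pi}+\frac1{16\ell\pi}\le\frac1{\ell\pi}.\tag{3.11}$$

*Step 5 (the last direction remains hidden).* Run the method in an auxiliary process with a counter $M_0=0$. At request $n$, for the pair $(j,x)$, call a link or switch $(a,t)$ *active* if $a\le M_{n-1}<t$. An active block *fires* if $j_b=j$ and $\omega_b=1$.

Let $M_n$ be the largest right index of a firing block, or $M_{n-1}$ if none fires. Answer as in Step 4, but omit all blocks with $t>M_n$ and compute $\operatorname{top}(x)$ among indices at most $M_n$. Regard the output as point number $N+1$.

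The event $\{M_{n-1}<t\}$, and the $n$th point on that event, are determined by random variables other than $e_t$. By Bessel's inequality, at most $R_0^2/\eta^2$ of the $K$ choices of $e_t$ give $|s_t|>\eta$ at that point. Choose $K\ge8(N+1)LR_0^2/\eta^2$. With probability at least $7/8$,
$$|s_t|\le\eta\ \text{ at the }n\text{th point, for all }n\le N+1\text{ and }t>M_{n-1}.\tag{3.12}$$

On this event the auxiliary and true answers agree. Indeed, the value of $\operatorname{top}$ is unchanged, and the omitted caps vanish. An omitted link or switch with $a>M_{n-1}$ also vanishes. Every other omitted block is active and has not fired, so it contributes nothing to the true sample. By induction, the two processes have the same requests and output.

It remains to bound $M_N$. Let $\tau_b$ count the requests at which $b$ is active. We claim that
$$\mathbb P(b\text{ fires})\le\frac{2\pi_b}m\,\mathbb E\tau_b.\tag{3.13}$$
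Condition on all randomness except the owner and Bernoulli variables of $b$. The auxiliary process with $b$ deleted is then deterministic. Let $\tau$ count its requests with $a\le M_{n-1}<t$. The processes with and without $b$ agree until $b$ fires or the counter reaches at least $t$.

Writing $\delta=\pi_b/m$, the probability that $b$ fires during the first $h\le\tau$ of these requests is therefore at most $h\delta$. Conditionally, we obtain
$$\mathbb P(b\text{ fires})\le\min\{1,\tau\delta\},\qquad\mathbb E\tau_b\ge\sum_{h=0}^{\tau-1}(1-h\delta)_+\ge\tfrac12\min\{\tau,1/\delta\}.$$
Averaging proves (3.13).

A firing block advances the counter by at most $t-a$. At each request,
$$\sum_{b\text{ active}}(t-a)\pi_b\le\pi+\ell\cdot\frac\pi\ell=2\pi.$$
It follows from (3.13) that $\mathbb EM_N\le4\pi N/m=L/8$, so $\mathbb P(M_N=L)\le1/8$. Together with (3.12), this shows that $|s_L(y)|\le\eta$ with probability at least $3/4$ in the true process. The same bound holds for some fixed choice of the $e_t$ and $j_b$.

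*Step 6 (scaling).* Dilate the mappings and samples by $\theta=R/(12R_0)$, replacing $T_j$ with $\theta T_j(\cdot/\theta)$. A method for the dilated problem induces one for the normalized problem, to which Step 5 applies. There is a common fixed point within distance $R$. By (3.7) and (3.11), the variance is at most
$$\frac{\theta^2}{\ell\pi}=\frac{\sigma^2X^2}{9L^2\ell^3}\le\sigma^2.$$
By (3.10), with probability at least $3/4$ the largest residual is at least
$$\frac\theta{400\ell^{3/2}}\ge\frac R{9600\,\ell^{7/4}\sqrt X}.$$
Since $R/\sqrt X=\sqrt{\sigma R}\,(m/N)^{1/4}$, this implies (3.6). □

## 4. Applications

**Theorem 4.1.** *Let $\Theta$ satisfy (H1)–(H4), and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $A,B:C\to H$ be monotone and each $T_i:C\to C$ pseudocontractive. Assume that these mappings have known Lipschitz constants and admit conditionally unbiased samples with known variance bounds; the constants and bounds may depend on the mapping. Suppose that the set $F$ in (1.2) is nonempty.*

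*Put $D_1=B$, $D_2=A$, and $D_{i+2}=I-T_i$. Choose $\lambda_i\in(0,1]$ so that $G_i=\lambda_iD_i$ is $\frac12$-Lipschitz, and let*
$$\Phi_1(x,y)=\lambda_1\big(\Theta(x,y)+\varphi(y)-\varphi(x)\big),\qquad\Phi_i=0\quad(i\ge2).$$
*Then the sequence (1.6)–(1.8) converges strongly to $P_Fx_0$ almost surely. It satisfies Theorem 3.1(ii) and (iii), with*
$$r_{i+2}(x)=\lambda_{i+2}\|x-T_ix\|.$$

*Proof.* Each $\Phi_i$ satisfies (H1)–(H4); for (H3), use the lower semicontinuity of $\varphi$. Taking running maxima makes the variance bounds for the $G_i$ nondecreasing. By definition, $F_1=\mathrm{GMEP}$ and $F_2=\mathrm{VI}(C,A)$.

We have $J_{i+2}=P_C$ and $x-G_{i+2}x\in C$ for $x\in C$. This gives the formula for $r_{i+2}$, and hence $F_{i+2}=F(T_i)$. Theorem 3.1 applies. □

**Remark 4.2.** The data in [2, Theorem 3.1] satisfy these hypotheses with zero variance, in which case our sequence is deterministic. With a different iteration, Theorem 4.1 extends that result as follows:

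(i) exact values are replaced by samples whose noise need not decay;

(ii) all the residuals obey one explicit bound, whose noise term is sharp up to logarithms in the range of Theorem 3.3;

(iii) strictness of the $T_i$, inverse-strong monotonicity of $B$, and the coercivity or boundedness conditions (A1) and (A2) of [2] are not required;

(iv) projections onto the shrinking sets $C_n$ are replaced by projections onto balls.

Relaxations of type (iii) are known for exact evaluations [5, 16]. The contribution here is (i) and (ii).

**Theorem 4.3.** *Let $H$ be infinite-dimensional and $R,\sigma>0$. Consider all families of $m$ nonexpansive self-mappings of $H$ with a common fixed point within distance $R$ of $x_0$, and with unbiased samples of variance at most $\sigma^2$. Let $N(m,\varepsilon)$ be the least sample budget with which some method attains*
$$\max_{j\le m}\|y-T_jy\|\le\varepsilon$$
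*with probability at least $2/3$ for every such problem. Put $Y=\sigma^2R^2/\varepsilon^4$. There are absolute constants $c_1,c_2>0$ and a number $\varepsilon_0(R,\sigma)>0$ such that*
$$\frac{c_1mY}{\log^7Y}\le N(m,\varepsilon)\le c_2mY\log^4(mY)$$
*for all $m\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof.* For the upper bound, extend the family by identity mappings. Apply Theorem 3.1 with $C=H$, $\Phi_i=0$, $G_i=(I-T_i)/4$, and $\sigma_i=\sigma/4$. Take the least $k$ with $2^k\ge64^4mY$. For small $\varepsilon$, we have $\varepsilon\le\sigma$ and $2^k\ge\max\{R,1/R,8\}$. Then (3.1) gives the required accuracy with probability at least $3/4$, and Theorem 3.1(ii) bounds the cost.

For the lower bound, take $N=m\lfloor10^{-17}Y/\log^7Y\rfloor$. For small $\varepsilon$, independently of $m$, this satisfies the hypothesis of Theorem 3.3 and $2N/m\le Y$. The right side of (3.6) then exceeds $\varepsilon$, so $N$ samples do not suffice. □

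## References

[1] J.-W. Peng and J.-C. Yao, "A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems," *Taiwanese Journal of Mathematics*, vol. 12, pp. 1401–1432, 2008.

[2] Y. Wang, H. Xu, and X. Fang, "A hybrid extragradient-like method for variational inequalities, equilibrium problems, and an infinitely family of strictly pseudocontractive mappings," *Journal of Applied Mathematics*, Article ID 804642, 2012.

[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[4] L.-C. Ceng, N. Hadjisavvas, and N.-C. Wong, "Strong convergence theorem by a hybrid extragradient-like approximation method for variational inequalities and fixed point problems," *Journal of Global Optimization*, vol. 46, pp. 635–646, 2010.

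[5] Y. Yao, Y.-C. Liou, and G. Marino, "A hybrid algorithm for pseudo-contractive mappings," *Nonlinear Analysis*, vol. 71, pp. 4997–5002, 2009.

[6] P. K. Anh and D. V. Hieu, "Parallel hybrid iterative methods for variational inequalities, equilibrium problems and common fixed point problems," arXiv:1510.08006, 2015.

[7] A. Sipoş, "Effective results on a fixed point algorithm for families of nonlinear mappings," arXiv:1606.03895, 2016.

[8] T. Liu and B. F. Lourenço, "Concrete convergence rates for common fixed point problems under Karamata regularity," arXiv:2407.13234, 2024.

[9] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM Journal on Optimization*, vol. 25, pp. 1221–1248, 2015.

[10] R. I. Boţ, P. Mertikopoulos, M. Staudigl, and P. T. Vuong, "Minibatch forward-backward-forward methods for solving stochastic variational inequalities," *Stochastic Systems*, vol. 11, pp. 112–139, 2021.

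[11] Y. Shehu, "Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations," arXiv:2610.00295, 2026.

[12] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *Journal of Machine Learning Research*, vol. 25, 2024.

[13] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM Journal on Control and Optimization*, vol. 38, pp. 431–446, 2000.

[14] G. Lan and Z. Zhou, "Algorithms for stochastic optimization with function or expectation constraints," *Computational Optimization and Applications*, vol. 76, pp. 461–498, 2020.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

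[17] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[18] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: near-optimal minimization of the maximal loss," arXiv:2105.01778, 2021.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, pp. 165–214, 2023.
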